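# A One-Integral Proof for Sampling via Maximum Inner Product Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Mussmann & Ermon (2016) reduced sampling and inference in log-linear models to Maximum Inner Product Search on vectors perturbed by Gumbel noise. They proved that exact search gives exact samples, and that an additive search error of $c$ changes each sampling probability by a factor of at most $e^c$. Their argument imports the Gumbel-max trick, max-stability, and the logistic law of a difference of Gumbel variables. In this paper, we prove both guarantees at once, with the same constants, and assume none of these results. We bound a single density between two exponential functions and integrate. The whole proof is essentially as short as the standard proof of the Gumbel-max trick, which it contains as the case $c=0$.

## 1. Introduction

Sampling directly from a log-linear model requires a pass over all of its states. The Gumbel-max trick turns this into an optimization problem: add independent Gumbel noise to the score of every state and return the best one (Gumbel & Lieblein, 1954; Papandreou & Yuille, 2011; Maddison et al., 2014). Mussmann & Ermon (2016) wrote that optimization as a Maximum Inner Product Search (MIPS), so that one data structure can serve many parameter vectors.

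Fast search methods are usually inexact, and the central result of their analysis (their Theorem 3.4) controls the resulting bias. If the returned score is within $c$ of the maximum, then every state is sampled with between $e^{-c}$ and $e^c$ times its correct probability. Similar questions have since been studied for lazily generated noise (Mussmann et al., 2017) and for private selection with approximate search (Haris et al., 2026). An upper bound of the same form for token sequences appears in *Verifiable Sampling for Large Language Models* (2026).

The original proof traps the event that a state is returned between two other events. It computes their probabilities from known facts about Gumbel variables, and then estimates the two resulting fractions. In this work, we make the estimate before integrating. At that stage it amounts to $e^{-c}u\le u\le e^cu$, and the integrals then equal the desired bounds exactly. No auxiliary distribution has to be identified.

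Most ingredients are not ours. The two trapping events come from Mussmann & Ermon (2016). Viewing Gumbel variables as exponential clocks is classical (Maddison, 2016; Balog et al., 2017). For $c=0$, our calculation is the usual one for the first clock to ring (Maddison, 2016, Lemma 6; Kuditipudi et al., 2023, Lemma C.1). Treating a density as a hazard rate times a survival function is also familiar from perturbation methods for bandits (Abernethy et al., 2015). Our contribution is to observe that the usual calculation, run with inequalities, proves the entire approximate theorem.

Theorems 3.1–3.4 below contain the four theorems with the same numbers in Mussmann & Ermon (2016). All of the work is in the proof of Theorem 3.1.

## 2. Background

### 2.1. Log-linear Models

Let $x_1,\dots,x_N$ be states with features $\phi(x_i)\in\mathbb R^d$. We fix a nonrandom parameter vector $\theta$ and write

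$$w_i=e^{\theta\cdot\phi(x_i)},\qquad Z=\sum_{i=1}^N w_i,\qquad P_\theta(x_i)=\frac{w_i}{Z}. \tag{1}$$

The two tasks are to sample from $P_\theta$ and to estimate $Z^{-1}$.

### 2.2. Gumbel Variables

A standard Gumbel variable $G$ is defined by $P(G<x)=\exp(-e^{-x})$. Let $G_1,\dots,G_N$ be independent standard Gumbel variables, and set

$$Y_i=\theta\cdot\phi(x_i)+G_i,\qquad H=\max_i Y_i,\qquad T_i=e^{-Y_i}.$$

For $u>0$, the definition gives

$$P(T_i>u)=P\big(G_i<-\log(w_iu)\big)=e^{-w_iu}. \tag{2}$$

Thus the $T_i$ are independent exponential variables with densities $\rho_i(u)=w_ie^{-w_iu}$. We use nothing else about Gumbel variables.

### 2.3. Maximum Inner Product Search

**Definition 2.1.** *A MIPS method for vectors $v_1,\dots,v_N$ has additive error $c\ge0$ if, on a query $q$, it returns an index $I$ with $q\cdot v_I\ge\max_i q\cdot v_i-c$. It is exact if $c=0$.*

The method may choose among the admissible indices in any way. In particular, it may be randomized and may inspect all of the stored data.

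## 3. Sampling and Inference from an Approximate Maximum

We first prove the main result, which does not depend on how the search is performed.

**Theorem 3.1.** *Let $c\ge0$, and let $I$ be any random index with $Y_I\ge H-c$ almost surely. Then, for every $k$,*

$$e^{-c}P_\theta(x_k)\le P(I=k)\le e^{c}P_\theta(x_k). \tag{3}$$

*Moreover, $e^{-H}$ is exponential with rate $Z$.*

*Proof.* Put $\lambda=e^c\ge1$. The hypothesis says that $T_I\le\lambda T_j$ for all $j$. So $I=k$ is forced if every other $T_j$ exceeds $\lambda T_k$, and is possible only if every other $T_j$ is at least $T_k/\lambda$. By independence and (2), for almost every $u>0$,

$$\prod_{j\ne k}e^{-w_j\lambda u}\;\le\;P(I=k\mid T_k=u)\;\le\;\prod_{j\ne k}e^{-w_ju/\lambda}. \tag{4}$$

Since $u/\lambda\le u\le\lambda u$, the density of $T_k$ supplies the missing factor $j=k$ on both sides:

$$w_k\,e^{-w_k\lambda u}\;\le\;\rho_k(u)\;\le\;w_k\,e^{-w_ku/\lambda}. \tag{5}$$

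Multiplying (4) by (5) and integrating gives

$$\frac{w_k}{\lambda Z}=\int_0^\infty w_ke^{-Z\lambda u}\,du\;\le\;P(I=k)\;\le\;\int_0^\infty w_ke^{-Zu/\lambda}\,du=\frac{\lambda w_k}{Z},$$

which is (3). Finally, $P(e^{-H}>u)=\prod_iP(T_i>u)=e^{-Zu}$. □

The two bounding events behind (4) involve only the $T_j$, which is why $I$ may depend arbitrarily on the noise. Ties need no separate treatment, and $N=1$ is covered by empty products. Setting $c=0$ in (3) gives the Gumbel-max trick.

### 3.1. MIPS Formulation

We now apply the theorem to the reduction of Mussmann & Ermon (2016). Let $t$ be the desired number of samples, and let $(G_{i,j})$ be an $N\times m$ array of independent standard Gumbel variables, where $m\ge t$. (They take $m$ to be a multiple of $t$.) With $e_j$ the $j$th standard basis vector of $\mathbb R^m$, define

$$v_i=(\phi(x_i),G_{i,1},\dots,G_{i,m}),\qquad q_j=(\theta,e_j).$$

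Then

$$q_j\cdot v_i=\theta\cdot\phi(x_i)+G_{i,j}. \tag{6}$$

The inner products for query $q_j$ are therefore the scores $Y_i$ built from column $j$ of the array.

### 3.2. Algorithm

Their procedure has two phases.

**Initialization.** Draw the array $(G_{i,j})$ and build a MIPS data structure on $v_1,\dots,v_N$.

**Sampling and estimation, given $\theta$.**

1. Choose $J\subseteq\{1,\dots,m\}$ of size $t$, independently of the array.
2. For each $j\in J$, submit the query $q_j$. Record the returned index $I_j$ and its score $S_j=q_j\cdot v_{I_j}$.
3. Output the samples $(x_{I_j})_{j\in J}$ and the estimate $\frac1t\sum_{j\in J}e^{-S_j}$ of $Z^{-1}$.

We denote the estimate by $\hat Z^{-1}$ under exact search. We denote it by $\widetilde Z^{-1}$ under approximate search with the same array and the same $J$.

### 3.3. Analysis

#### 3.3.1. Runtime

**Theorem 3.2.** *If the MIPS method is exact and answers a query in $O(f(N))$ time, then the second phase takes $O(f(N)t)$ time. Its $t$ samples are independent with law $P_\theta$, and $\hat Z^{-1}$ has mean $Z^{-1}$ and variance $Z^{-2}/t$.*

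*Proof.* The second phase consists of $t$ queries and $O(t)$ further operations. Condition on $J$. The scores in a column are independent and continuous, so their maximizer is almost surely unique. Hence $(I_j,S_j)$ is almost surely a function of column $j$, and these $t$ pairs are independent. By (6) and Theorem 3.1 with $c=0$, each $x_{I_j}$ has law $P_\theta$, and each $e^{-S_j}$ is exponential with mean $Z^{-1}$ and variance $Z^{-2}$. Averaging gives the stated moments. None of these laws depends on $J$, so the conclusions also hold unconditionally. □

#### 3.3.2. Effect of Approximate MIPS

**Theorem 3.3.** *If the MIPS method has additive error $c$, then*

$$\hat Z^{-1}\le\widetilde Z^{-1}\le e^c\hat Z^{-1}.$$

**Theorem 3.4.** *If the MIPS method has additive error $c$, then the index $\tilde i$ returned by each of the $t$ queries satisfies, for every $k$,*

$$e^{-c}P_\theta(x_k)\le P(\tilde i=k)\le e^cP_\theta(x_k).$$

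The first statement is deterministic, and the second is (3) in the language of the algorithm. The appendix records both deductions and shows that the constants in (3) cannot be improved.

## 4. Comparison with Earlier Proofs

We compare our proof of (3) with the original one and with the shortest alternative we know. All three start from the same two trapping events.

### 4.1. The Original Proof

Mussmann & Ermon (2016) use max-stability to replace the best competitor of state $k$ by one Gumbel variable with location $\log(Z-w_k)$. They then use the fact that a difference of independent standard Gumbel variables is logistic. In our notation, this gives

$$\frac{w_k}{w_k+e^{c}(Z-w_k)}\le P(I=k)\le\frac{w_k}{w_k+e^{-c}(Z-w_k)}, \tag{7}$$

and (3) follows by estimating the denominators. Both distributional facts are taken as known. Exact sampling is obtained separately, by citing the Gumbel-max trick.

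### 4.2. The Shifted-Model Proof

A shorter route to (7), which we regard as folklore, first proves the Gumbel-max trick by the exponential clock integral. It then constructs two new models, in which $w_k$ is replaced by $e^{-c}w_k$ and by $e^cw_k$. Up to ties, the trapping events say that $k$ wins in these models. Applying the trick to each gives (7), and the denominators must again be estimated.

Our proof finishes at the end of the first of these stages. Inserting (5) into the clock integral removes the two extra models, both applications of the lemma, and the passage from (7) to (3).

| | Original | Shifted models | This paper |
|---|---|---|---|
| Distributional lemmas needed first | Max-stability, logistic law | Gumbel-max trick, used twice | None |
| Normalizers other than $Z$ | $Z-w_k$ | $Z+(e^{\pm c}-1)w_k$ | None |
| Estimate required | Two fractions in (7) | Two fractions in (7) | $u/\lambda\le u\le\lambda u$ |
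| Exact sampling | Cited separately | A prerequisite | The case $c=0$ |

*Table 1.* What each proof of (3) requires beyond the two trapping events.

## 5. Conclusion

The exact and approximate sampling guarantees for the MIPS reduction follow from one pointwise bound. The density of $T_k$, restricted to the event that state $k$ is returned, lies between $w_ke^{-Z\lambda u}$ and $w_ke^{-Zu/\lambda}$. Integrating this bound proves the theorem at full strength, starting from the definition of a Gumbel variable.

## References

Abernethy, Jacob, Lee, Chansoo, and Tewari, Ambuj. Fighting bandits with a new kind of smoothness. In *NIPS*, 2015. arXiv:1512.04152.

Balog, Matej, Tripuraneni, Nilesh, Ghahramani, Zoubin, and Weller, Adrian. Lost relatives of the Gumbel trick. In *ICML*, 2017. arXiv:1706.04161.

Gumbel, Emil and Lieblein, Julius. *Statistical theory of extreme values and some practical applications: a series of lectures*. US Government Printing Office, 1954.

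Haris, Themistoklis, Choi, Steve, and Laksanawisit, Mutiraj. Fast-MWEM: Private data release in sublinear time. arXiv:2602.03732, 2026.

Kuditipudi, Rohith, Thickstun, John, Hashimoto, Tatsunori, and Liang, Percy. Robust distortion-free watermarks for language models. arXiv:2307.15593, 2023.

Maddison, Chris J. A Poisson process model for Monte Carlo. arXiv:1602.05986, 2016.

Maddison, Chris J., Tarlow, Daniel, and Minka, Tom. A* sampling. In *NIPS*, 2014. arXiv:1411.0030.

Mussmann, Stephen and Ermon, Stefano. Learning and inference via maximum inner product search. In *ICML*, 2016.

Mussmann, Stephen, Levy, Daniel, and Ermon, Stefano. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. In *UAI*, 2017. arXiv:1707.03372.

Papandreou, George and Yuille, Alan. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. In *ICCV*, 2011.

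*Verifiable Sampling for Large Language Models*. arXiv:2612.32467, 2026.

## 6. Appendix

### 6.1. Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* We repeat the argument of Mussmann & Ermon (2016), which needs no simplification. Let $H_j=\max_iq_j\cdot v_i$. Definition 2.1 gives $H_j-c\le S_j\le H_j$, so $e^{-H_j}\le e^{-S_j}\le e^ce^{-H_j}$. Average over $j\in J$. □

*Proof of Theorem 3.4.* Condition on $J$, which leaves the law of the array unchanged. By (6) and Definition 2.1, each $I_j$ satisfies the hypothesis of Theorem 3.1 for column $j$. Apply (3) and average over $J$. □

### 6.2. Sharpness of the Constants

This section is not needed for the proofs above. Fix $k$ and let $N\ge2$. A method that returns $k$ whenever it is admissible, and otherwise returns the true maximizer, attains the upper bound in (4). A method that returns $k$ only when forced, and otherwise returns the best other index, attains the lower bound. Both have additive error $c$.

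Put $r=e^c$ for the first method and $r=e^{-c}$ for the second. Then

$$P(I=k)=\int_0^\infty w_ke^{-w_ku}\,e^{-(Z-w_k)u/r}\,du=\frac{r\,P_\theta(x_k)}{1+(r-1)P_\theta(x_k)}.$$

These are the two sides of (7), so (4) also recovers the intermediate bounds of the original proof. As $P_\theta(x_k)\to0$, the ratio $P(I=k)/P_\theta(x_k)$ tends to $r$. Hence neither constant in (3) can be improved uniformly over models.
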